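# The Complexity of State-Action Selection in Stochastic Games: Two Margin Thresholds for Q-club Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how hard it is to identify the sets of policies that regularized policy gradient methods stabilize in stochastic games. Abbadi, Laraki and Mertikopoulos proved that Q-club sets are asymptotically stable, and asked how hard it is to find a minimal one. We show that, already with two players, this task is equivalent to a $\Sigma_2^p$-complete problem. Unless the polynomial hierarchy collapses, it is therefore harder than computing an approximate Nash policy.

We then locate where the difficulty sets in. Suppose that rewards lie in $[-1,1]$, that play continues with probability at most $\lambda$, and that the game has either a nontrivial Q-club set of margin $\delta$ or no nontrivial Q-club set at all. As $\lambda\to0$, telling these cases apart is in P for $\delta$ above $(4+o(1))\lambda$, NP-complete between $(4+o(1))\lambda^2$ and $(4-o(1))\lambda$, and $\Sigma_2^p$-complete below $(4-o(1))\lambda^2$. For discount factors of at least $1/2$, it remains $\Sigma_2^p$-hard when the margin is a constant fraction of the range of values. In our negative instances, no proper face of the policy space is stable under exact gradient feedback, for any decomposable regularizer. The lower bounds thus apply to every stability criterion that improves on the Q-club condition.

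## 1 Introduction

Approximate stationary Nash policies of general-sum stochastic games are PPAD-complete to compute [6, 12]. One response is to ask less of a prediction, and to specify only which actions survive at each state. In one-shot games, this works well. The faces that regularized learning makes asymptotically stable are those closed under better replies (*club*) [2, 4, 17], and the minimal ones can be found by repeatedly adding better replies to a pure profile. Minimal sets closed under best replies are likewise computable in polynomial time for two players [3].

Abbadi, Laraki and Mertikopoulos [1] recently brought this approach to stochastic games. They showed that testing each stage game separately does not guarantee stability, and they introduced *Q-club sets*, in which allowed actions beat excluded ones in Q-value. These sets are stable and attracting under a wide class of regularized policy gradient methods, with fast local rates. The full action set is always Q-club, so the guarantee is informative only for sets that exclude something. The authors leave open how hard it is to find a minimal Q-club set.

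Existing hardness results concern different objects. Deterministic stationary equilibria with payoff constraints are NP-hard to detect in turn-based stochastic games [18], but this says nothing about larger sets. Problems about sink equilibria are PSPACE-complete in graphical games [7], where the number of players grows. Closest to our work, Moon, Lee and Paulevé [14] prove that minimality of a trap space of a Boolean network is $\Pi_2^p$-complete when the local rules are arbitrary formulas. Their problem drops to coNP when the rules are given by tables. A two-player stochastic game is given by tables, and its states interact only through discounted averages. This leads to the following question:

*When can a nontrivial stable state-action set be found efficiently, and could a better stability criterion make it easier to find?*

We measure a Q-club set by its *margin*, the smallest Q-value gap between an allowed and an excluded action. Rewards lie in $[-1,1]$, and $\lambda$ bounds the continuation probability. Our upper bounds hold for any fixed number of players, and our lower bounds use two.

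1. Finding a minimal Q-club set is equivalent to a $\Sigma_2^p$-complete problem. Recognizing a Q-club set is coNP-complete, even in zero-sum games with three stages.
2. As the promised margin decreases, detecting a nontrivial Q-club set passes from P to NP-complete to $\Sigma_2^p$-complete. As $\lambda\to0$, the transitions occur at $4\lambda$ and $4\lambda^2$, including the leading constants.
3. Our negative instances have no proper stable face under exact gradient feedback. Hence every criterion lying between the Q-club condition and stability inherits the lower bounds.
4. For every discount factor $\lambda\ge1/2$, the problem is $\Sigma_2^p$-hard at margin $c/(1-\lambda)$, where $c>0$ is an absolute constant.

## 2 Preliminaries

**Setup of the game.** We use the model of [1]. There are $N$ players, a finite state set $\mathcal S$, finite action sets $\mathcal A_i$, rewards $r_i(s,a)\in[-1,1]$, and a substochastic kernel $P(\cdot\mid s,a)$, whose missing mass is the probability of stopping. In a *$\lambda$-game*, every $P(\cdot\mid s,a)$ has mass at most $\lambda<1$. The game is *$\lambda$-discounted* if this mass always equals $\lambda$. The initial state is uniform, so the reachability condition of [1] holds.

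**Values.** A stationary policy profile $\pi$ induces expected rewards $r_i^\pi$, a transition matrix $P^\pi$, and values $V_i(\pi)=(I-P^\pi)^{-1}r_i^\pi$. In a $\lambda$-game, $|V_{i,s}|\le1/(1-\lambda)$. The Q-values are

$$Q_i^\pi(s,\alpha)=\sum_{a_{-i}}\pi_{-i}(a_{-i}\mid s)\big[r_i(s,\alpha,a_{-i})+\langle P(\cdot\mid s,\alpha,a_{-i}),V_i(\pi)\rangle\big].$$

**Learning.** The policy gradient field is $v^s_{i\alpha}(\pi)=d^\pi(s)Q_i^\pi(s,\alpha)$, where $d^\pi(s)>0$ is the expected number of visits to $s$. With exact feedback, regularized policy gradient reads

$$Y_{n+1}=Y_n+\gamma_nv(\pi_n),\qquad \pi_n=\arg\max_\pi\Big\{\langle Y_n,\pi\rangle-\sum_{i,s,\alpha}\theta(\pi_i(\alpha\mid s))\Big\}.\tag{RPG}$$

Here $\theta$ is any strongly convex kernel admitted in [1], such as the entropic or the Euclidean one. The steps are $\gamma_n=\gamma n^{-\ell_\gamma}$ with $\ell_\gamma\in(1/2,1]$.

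**Computational conventions.** Games are given by explicit tables of rationals. The number of players and the rational parameters $\lambda$ and $\delta$ are fixed. A promise problem belongs to a class if some language in the class contains all its positive instances and none of its negative ones. Recall that $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$ and that $\Pi_2^p$ consists of the complements of its languages.

## 3 From Q-club sets to stable sets

A *state-action set* $\mathcal B$ specifies nonempty sets $\mathcal B_i(s)\subseteq\mathcal A_i$ of allowed actions. It is *proper* if it excludes some action, and $\operatorname{span}(\mathcal B)$ is the face of policies that use only allowed actions.

**Definition 1.** The *margin* and the *leak* of a proper set $\mathcal B$ are

$$\operatorname{mar}(\mathcal B)=\min_{\pi\in\operatorname{span}(\mathcal B)}\ \min_{i,s,\ \beta\in\mathcal B_i(s),\ \alpha\notin\mathcal B_i(s)}\big[Q_i^\pi(s,\beta)-Q_i^\pi(s,\alpha)\big],$$

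$$\operatorname{leak}(\mathcal B)=\max_{\pi\in\operatorname{span}(\mathcal B)\text{ deterministic}}\ \max_{i,s,\ \alpha\notin\mathcal B_i(s)}\big[Q_i^\pi(s,\alpha)-V_{i,s}(\pi)\big].$$

A proper set is *Q-club* exactly when its margin is positive, and its leak is then negative. A Q-club set whose span is a single policy is a strict Nash policy [1, Theorem 1].

We call $\mathcal B$ *stable* if, for every neighborhood $U$ of its span and every small enough $\gamma$, the iterates of (RPG) remain in $U$ whenever they start close enough to the span. Q-club sets are stable [1, Theorem 2]. In the other direction, the one-shot instability argument of [4, 17] carries over.

**Proposition 1.** *A proper set with positive leak is not stable, whatever the kernel and the step size.*

Our reductions produce either a set with a large margin or a game in which every proper set leaks. They are therefore indifferent to where stability lies between these two conditions.

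## 4 The complexity of selection

All proofs are given in the appendices.

### 4.1 Recognizing a Q-club set

The Q-club condition quantifies over a continuum of policies, but very little randomization is needed to refute it. A violation at state $s$, if there is one, occurs at a policy that is deterministic except that each opponent mixes two actions at $s$ (Lemma C.1). This gives the upper bound in the next result.

**Proposition 2.** *Deciding whether a given set is Q-club is in coNP. This problem, and that of deciding whether a proper Q-club set exists, are coNP-hard for two-player zero-sum games with two actions per player and at most three stages.*

In such games, backward induction computes a Nash policy in polynomial time.

### 4.2 Two thresholds

Let $\mathrm{CLUB}(\lambda,\delta)$, for $\delta>0$, be the problem of distinguishing $\lambda$-games that have a proper set of margin at least $\delta$ from those that have no proper Q-club set. Our main result is the following classification.

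**Theorem 1.** *For any fixed number of players, $\mathrm{CLUB}(\lambda,\delta)$ is*

- *in P if $\delta>4\lambda/(1-\lambda)$;*
- *in NP if $\delta>4\lambda^2/(1-\lambda)$;*
- *in $\Sigma_2^p$ for every $\delta>0$.*

*Conversely, with two players, it is*

- *NP-hard if $\lambda\le1/100$ and $\delta\le4\lambda(1-33\lambda)$;*
- *$\Sigma_2^p$-hard if $\delta\le(4-\varepsilon)\lambda^2$ and $\lambda\le\lambda_\varepsilon$, where $\varepsilon\in(0,1]$ is arbitrary and $\lambda_\varepsilon>0$ depends only on $\varepsilon$.*

The polynomial algorithm ignores the transitions and tests each stage game separately. The NP verifier looks one step ahead. As $\lambda\to0$, neither can be beaten by a constant factor in the margin, unless $\mathrm P=\mathrm{NP}$ or $\mathrm{NP}=\Sigma_2^p$, respectively. Thus, although the statewise test is insufficient in general [1, Section 4.3], no efficient method has an asymptotically better worst-case guarantee.

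The hardness claims follow from a stronger statement.

**Theorem 2.** *Call a $\lambda$-game* leaky *if every proper set has leak at least $\lambda^3$. The following hold for two-player $\lambda$-games.*

(a) *If $\lambda\le1/100$, it is NP-hard to distinguish games with a strict Nash policy of margin greater than $4\lambda(1-33\lambda)$ from leaky games.*

(b) *For every $\varepsilon\in(0,1]$ there is $\lambda_\varepsilon>0$ such that, if $\lambda\le\lambda_\varepsilon$, it is $\Sigma_2^p$-hard to distinguish games with a proper set of margin greater than $(4-\varepsilon)\lambda^2$ from leaky games. The number of actions depends only on $\varepsilon$.*

Both reductions use stage games in which a stable set must allow either one action profile or all of them. The difficulty lies in reaching the constant 4. A Q-value gap compares the continuation after an allowed action with the continuation after a deviation. To first order, each has a range of $2\lambda$, so both must swing across their whole range together. For (a), we arrange this with two encodings of the same formula, one read after compliance and the other after deviation.

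For (b), the gap at one state encodes an optimization problem over the unrestricted states two steps ahead. We make this a covering problem whose optimum is close to either 1 or 0. A small probability of reaching those states in one step, with the opposite sign, supplies the cost of the cover.

### 4.3 Minimal sets and weaker criteria

**Corollary 1.** *For any fixed $N\ge2$, deciding whether a given set is a minimal Q-club set is $\Pi_2^p$-complete. Finding a minimal Q-club set is equivalent, under polynomial-time Turing reductions, to a $\Sigma_2^p$-complete problem.*

This answers the question of [1]. For a fixed discount factor, approximate stationary Nash policies can be computed in polynomial time with an NP oracle, since the problem lies in PPAD [12]. Minimal Q-club sets cannot, unless the polynomial hierarchy collapses.

One may hope to improve [1, Theorem 2] by weakening the Q-club condition. No such improvement removes the obstacle.

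**Corollary 2.** *Fix a kernel and a step size exponent. Consider any property of state-action sets that holds for all Q-club sets and implies stability. Deciding whether a two-player game has a proper set with this property is $\Sigma_2^p$-hard.*

### 4.4 Discounted games and patient players

The lower bounds do not rely on action-dependent stopping, and hardness persists for long horizons.

**Theorem 3.** *Theorem 1 remains true for $\lambda$-discounted games. Moreover, there is an absolute constant $c>0$ with the following property. For every rational $\lambda\in[1/2,1)$, it is $\Sigma_2^p$-hard to distinguish two-player $\lambda$-discounted games with a proper set of margin at least $c/(1-\lambda)$ from those with no proper stable set.*

No margin exceeds $2/(1-\lambda)$, so the second statement is optimal up to the value of $c$.

## 5 Concluding remarks

Passing from points to product sets makes prediction computationally easier in one-shot games. In stochastic games it makes prediction harder in the worst case, and this holds for every criterion between the Q-club condition and stability. Our thresholds are sharp only as $\lambda\to0$, and their exact location for a fixed $\lambda$ remains open. We also do not settle the exact complexity of finding minimal sets in zero-sum games. Finally, our results concern product sets, and leave open the questions of [1] on basins of attraction and on stable regions of other shapes.

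## A Auxiliary results

The proof of Theorem 2(b) uses two classical results.

**Theorem A.1** ([11, 13]). *There is $\varepsilon_0>0$ such that, given a 3-CNF formula $\phi(x,y)$, it is $\Sigma_2^p$-hard to distinguish the following cases.*

- *Positive: for some $x$, every $y$ violates at least an $\varepsilon_0$ fraction of the clauses.*
- *Negative: for every $x$, some $y$ satisfies all clauses.*

We may assume that every clause has three distinct variables. To arrange this, delete tautologies and replace each short clause by its at most four extensions with fresh $y$-variables. This divides $\varepsilon_0$ by at most 4.

**Theorem A.2** (Parallel repetition [15]). *For every $\eta>0$ and every bound on the number of answers, there is $\vartheta<1$ with the following property. If a two-prover one-round game has value at most $1-\eta$, its $L$-fold parallel repetition has value at most $\vartheta^L$.*

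## B Leaks and instability

We use two consequences of [1, Proposition C.1(d)], for actions of the same player at the same state. An action with a weakly higher score has a weakly higher probability. Also, the probability of an action tends to zero, uniformly, as its score deficit to another action tends to infinity.

*Proof of Proposition 1.* Let $(\pi^*,i,s,\alpha)$ witness the positive leak, and let $\beta$ be the action of $\pi_i^*$ at $s$. By continuity, there are $c>0$ and $r\in(0,1)$ such that $v^s_{i\alpha}(\pi)-v^s_{i\beta}(\pi)\ge c$ whenever $\|\pi-\pi^*\|_1\le r$. The set $U=\{\pi:\pi_i(\alpha\mid s)<r/4\}$ is a neighborhood of the span.

Given $M>0$, choose $n_M$ with $c\sum_{n<n_M}\gamma_n\ge M$. Give initial score $0$ to the actions of $\pi^*$, score $-M$ to $\alpha$ at $(i,s)$, and score $-M'$ to all remaining actions. Since $v$ is bounded, we can take $M'$ so large that the remaining actions have total probability at most $\min\{r/4,1/M\}$ for all $n\le n_M$.

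Suppose that $\pi_n\in U$ for all $n\le n_M$. Then $\|\pi_n-\pi^*\|_1\le r$ throughout, so the score of $\alpha$ is at least that of $\beta$ at time $n_M$. At that time, $\pi_i(\alpha\mid s)\ge\pi_i(\beta\mid s)\ge1-r/2>r/4$, a contradiction. The trajectory therefore leaves $U$, while $\pi_1\to\pi^*$ as $M\to\infty$. ∎

## C Upper bounds

Fix a player $i$, a state $s$, an allowed action $\beta$ and an excluded action $\alpha$. Let $\Delta r(a_{-i})$ and $\Delta P(a_{-i})$ be the differences in reward and transition vector between $\beta$ and $\alpha$. With $W^0=0$, $W^1=r_i^\pi$ and $W^\infty=V_i(\pi)$, define

$$G^k(\pi)=\sum_{a_{-i}}\pi_{-i}(a_{-i}\mid s)\big[\Delta r(a_{-i})+\langle\Delta P(a_{-i}),W^k\rangle\big].$$

Then $G^\infty$ is the true gap. Since $\|\Delta P\|_1\le2\lambda$,

$$|G^\infty-G^k|\le\frac{2\lambda^{k+1}}{1-\lambda}\qquad(k=0,1).\tag{C.1}$$

**Lemma C.1.** *For $k\in\{1,\infty\}$, the minimum of $G^k$ on $\operatorname{span}(\mathcal B)$ is attained at a policy that is deterministic, except that each $\pi_j(\cdot\mid s)$ with $j\ne i$ may use two actions.*

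*Proof.* Take $k=\infty$. We start from a minimizer and modify one block $x=\pi_j(\cdot\mid t)$ at a time.

First treat the blocks with $t\ne s$ or $j=i$, using the familiar single-state monotonicity of values [5, 12]. Here $G^\infty$ is a fixed affine function of $V_i$. Only row $t$ of the system $(I-P^\pi)V_i=r_i^\pi$ depends on $x$, and it does so affinely. By Cramer's rule, $G^\infty$ is a ratio of affine functions of $x$ with denominator $\det(I-P^\pi)>0$. It is therefore minimized at a vertex.

Next let $t=s$ and $j\neq i$. Requiring the current vector $V_i$ to satisfy row $s$ imposes one affine equation on $x$. On the resulting nonempty slice of the simplex, $V_i$ is constant and $G^\infty$ is affine. Some vertex of the slice is thus a minimizer, and it has at most two nonzero coordinates.

For $k=1$, the function is affine in each block of the first kind. For the second kind, use the slice on which $r_i^\pi(s)$ is constant. ∎

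**Recognition is in coNP.** Guess $(i,s,\beta,\alpha)$ and the supports given by Lemma C.1. The function $G^\infty\det(I-P^\pi)$ is then a polynomial on $[0,1]^{N-1}$ of degree at most two in each variable, computable by interpolation. For fixed $N$, one can decide in polynomial time whether it takes a nonpositive value [16]. For $N=2$, it is a quadratic in one variable. It follows that the existence of a proper Q-club set is in $\Sigma_2^p$.

**Membership in NP.** Let $\delta>4\lambda^2/(1-\lambda)$, and fix $h>0$ with $2\lambda^2/(1-\lambda)+10Nh<\delta/2$. The certificate is a proper set $\mathcal B$.

For each $(i,s,\beta,\alpha)$, enumerate the supports at $s$ permitted by Lemma C.1, with weights on a grid of mesh $h$. Rounding one opponent's weight changes $G^1$ by at most $10h$. Once the play at $s$ is fixed, $G^1$ is a constant plus a linear combination of the numbers $r_i^\pi(t)$, $t\ne s$, and can be minimized state by state.

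By (C.1), this estimates $\operatorname{mar}(\mathcal B)$ in polynomial time with error less than $\delta/2$. Accept if the estimate is at least $\delta/2$. Every set of margin at least $\delta$ is accepted, and every accepted set is Q-club.

**Membership in P.** Let $e=2\lambda/(1-\lambda)$ and $\delta>2e$. For each state $s$ and each pure profile, grow a product set from that profile by the following rule. Add $\alpha$ to the actions of player $i$ whenever $r_i(s,\alpha,a_{-i})\ge r_i(s,a)-e$ for some profile $a$ in the current set.

If some run ends at a proper set, impose it at $s$ and allow everything elsewhere. All gaps then satisfy $G^0>e$, so the result is Q-club by (C.1). Conversely, a set of margin at least $\delta$ has $G^0>e$ for all its gaps. A run started inside it, at a state it restricts, never leaves it. This proves the upper bounds in Theorem 1. ∎

## D Label games

Fix $\lambda\le1/100$, and set

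$$g=10\lambda,\qquad b=1-3g,\qquad b'=b-2\lambda=1-32\lambda.$$

A *label game* has two players. Each state carries a possibly empty set of *labels*. A label $\ell$ has a payoff vector $r(\ell)$ and a *successor* $p_\ell$, which is either zero or a distribution on states. We identify a state with the point mass on it. There are two kinds of label.

- A *regular* label has $r(\ell)\in\{\pm b\}^2$ and a set of *tests* $(i,f,q)$. Each test consists of a player $i$, a fee $f\in[0,3\lambda]$, and a distribution $q$ on states.
- An *extreme* label has $r(\ell)=\pm(1,-1)$ and no tests.

Both players have two *coin* actions $H$ and $T$, and enough further actions to name the labels and tests of any one state distinctly. Rewards are as follows, with player 1 winning when the coins match.

| Player $i$ plays | The opponent plays | Reward of $i$ |
|---|---|---|
| a coin | a coin | $b$ for a win, $-b$ for a loss |
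| not a coin | a coin | $0$ |
| a coin | not a coin | $-b-g$ |
| a label $\ell$ | $\ell$ | $r_i(\ell)$ |
| a test $(i,f,q)$ of $\ell$ | $\ell$ | $r_i(\ell)-f$ |
| all other cases | | $-b-2g$ |

The transition vector is $\lambda p_\ell$ in the fourth case and $\lambda q$ in the fifth. After all other profiles, play stops. Every continuation term has absolute value at most $2\lambda$, and all rewards other than those of extreme labels have absolute value at most $1-g$.

A set $\mathcal B$ *pins* a state at a regular label $\ell$ if it allows only $(\ell,\ell)$ there. A state is *free* if all actions are allowed there. At a pinned state, the gap between $\ell$ and one of its tests $\tau=(i,f,q)$ is

$$G_\tau(\pi)=f+\lambda\langle p_\ell-q,V_i(\pi)\rangle.\tag{D.1}$$

For a sign $\sigma$, we say that $\mathcal B$ *secures* $(t,i,\sigma)$ if it pins $t$ at a label with $r_i(\ell)=\sigma b$. Finally, $\mathcal B$ is *tight* if it is proper and its leak is less than $\lambda^3$. A game is leaky exactly when it has no tight set.

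**Lemma D.1.**

(a) *If $\mathcal B$ is tight, every state is pinned or free. Moreover, $G_\tau(\pi)>-\lambda^3$ for every test of a pinned label and every deterministic $\pi\in\operatorname{span}(\mathcal B)$.*

*Now let $\mathcal B$ be any set for which every state is pinned or free.*

(b) *At a pinned state, every deviation other than the deviator's tests of the pinned label has gap at least $8\lambda$.*

(c) *If $\mathcal B$ secures $(t,i,\sigma)$, then $\sigma V_{i,t}\ge b'$ on its span. Otherwise, some allowed profile at $t$ gives $\sigma V_{i,t}\le-b'$, whatever is played elsewhere.*

*Proof.* (a) Suppose that one player is allowed a coin at some state. Against it, the winning coin yields $b$ and every other action yields at most $0$, so tightness forces the winning coin to be allowed. Repeating the argument, both players are allowed both coins. Every other action improves on a losing coin by at least $b$, so the state is free.

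Suppose instead that no coin is allowed. At a profile without coins, other than $(\ell,\ell)$ with $\ell$ regular, some player has reward at most $-b-2g$. Switching to a coin gains that player at least $g-2\lambda=8\lambda$. Hence all allowed profiles are regular and diagonal. They form a product set, so there is only one. The bound on $G_\tau$ then follows from the definition of the leak.

(b) The label has Q-value at least $-b-2\lambda$. The deviation stops the game with reward at most $-b-g$.

(c) At a pinned state, $|V_{i,t}-r_i(\ell)|\le2\lambda$. At a free state, pairs of coins give player $i$ either of the values $\pm b$. ∎

## E Lower bounds

### E.1 The first threshold

*Proof of Theorem 2(a).* Let $\phi$ be a 3-CNF formula with $n$ variables and clauses $C_1,\dots,C_m$. All labels below are regular, and all tests have the fee $f=2\lambda b'-\lambda^3$. Each test has the form $(i,f,t')$ and belongs to a label whose successor is a state $t\ne t'$. By (D.1) and Lemma D.1, such a test has two properties.

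- **(T1)** If both $(t,i,+)$ and $(t',i,-)$ are secured, its gap is at least $4\lambda b'-\lambda^3>4\lambda(1-33\lambda)$.
- **(T2)** If a tight set pins its label, then at least one of these two triples is secured. Otherwise, some deterministic policy would give a gap of at most $f-2\lambda b'=-\lambda^3$.

*Step 1: The ring.* We encode $\phi$ in the manner of paths avoiding forbidden pairs [9]. The *ring states* are $x_1,\dots,x_n$, $c_1,\dots,c_m$, and one state for each occurrence of a literal in a clause. Write $x_{n+1}=c_1$ and $c_{m+1}=x_1$. Each label has a *pointer* $(t,i)$, and its successor is $t$. The pointer is *honored* if $(t,i,+)$ is secured.

- State $x_j$ has one label for each truth value, with payoff $(b,b)$. The label points to $(w,2)$, where $w$ is the first occurrence of the literal that this value falsifies. If there is none, it points to $(x_{j+1},2)$.
- An occurrence of a literal on variable $j$ in clause $C_k$ has two labels. The label *false* has payoff $(-b,b)$ and points to $(w,2)$, where $w$ is the next occurrence of the same literal, or $x_{j+1}$ if there is none. The label *true* has payoff $(b,-b)$ and points to $(c_{k+1},1)$.
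- State $c_k$ has one label for each occurrence $w$ in $C_k$, with payoff $(b,b)$ and pointer $(w,1)$.

We claim that $\phi$ is satisfiable if some ring state is pinned and all pinned ring states have honored pointers. Indeed, following pointers from a pinned state then visits only pinned states. The walk passes through every $x_j$ and every $c_k$, so the labels at the $x_j$ define an assignment. Every occurrence falsified by this assignment is pinned at *false*, while every clause has an occurrence pinned at *true*. This proves the claim.

*Step 2: Bits and alarms.* Add *bit states* $y_j$ and $y_j'$, for $j\le n$, each with two labels pointing to $(x_1,1)$. Their payoffs are:

| | true | false |
|---|---|---|
| $y_j$ | $(b,b)$ | $(-b,-b)$ |
| $y_j'$ | $(b,-b)$ | $(-b,b)$ |

At a bit state, the payoff of either player determines the label.

For each ordered pair of clauses $(C,C')$, add an *alarm state*. It has one label for each pair of literals $\xi\in C$ and $\xi'\in C'$, with payoff $(-b,-b)$. To define its successor and test, consider the $y$-label that makes $\xi$ true and the $y'$-label that makes $\xi'$ true. Their payoffs differ in exactly one coordinate $i$. Let $t^+$ be the state whose label pays $b$ to player $i$, and let $t^-$ be the other. The alarm label has successor $t^+$ and the single test $(i,f,t^-)$.

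Finally, give each ring or bit label with pointer $(t,i)$ the tests $(i,f,a)$, one for each alarm $a$. The game has polynomial size.

*Step 3: Satisfiable formulas.* Pin all variable, occurrence and bit states according to a satisfying assignment. Pin each $c_k$ at a true occurrence, and each alarm at a pair of true literals. Every test of a pinned label satisfies (T1). By Lemma D.1(b), this is a strict Nash policy with the required margin.

*Step 4: Unsatisfiable formulas.* Suppose that $\mathcal B$ is tight. Extend the values of the pinned $y$-states to an assignment, and do the same for the $y'$-states. These assignments violate clauses $C$ and $C'$, respectively. By (T2), the alarm $(C,C')$ cannot be pinned, so it is free.

Applying (T2) to the tests that lead to this alarm, every pinned ring or bit state has an honored pointer. By Step 1, no ring state is pinned. Hence no bit state is pinned, and (T2) then shows that no alarm is pinned. All states are free, which contradicts properness. The game is therefore leaky. ∎

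### E.2 A covering problem

We next convert Theorem A.1 into a covering problem, using the multi-prover and list-decoding method familiar from set cover [8]. The point to note is that the instance does not depend on $x$, which only determines the available items.

Let $\phi(x,y)$ have $m$ clauses. Fix a rational $\varepsilon\in(0,1/8]$ and integers $D,L$, and put $k=m^L$ and $R=7^L$.

An *item over* a tuple $\mathbf C=(C_1,\dots,C_L)$ of clauses consists of $\mathbf C$ and a satisfying assignment for each $C_h$ separately. The set $E$ of items has size $Rk$. An item is *available under $x$* if all its assignments agree with $x$.

Draw $\mathbf C$ uniformly, and form $\mathbf w$ by drawing a uniform variable from each of its clauses. Given $\mathbf w$, draw $\mathbf C^1,\dots,\mathbf C^D$ independently from the conditional law of $\mathbf C$. We call $u=(\mathbf w,\mathbf C^1,\dots,\mathbf C^D)$ a *group*, and write $\mu$ for its law.

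An *option* of $u$ is a tuple $(e_1,\dots,e_D)$, with $e_d$ an item over $\mathbf C^d$, such that all the $e_d$ give the same values to $\mathbf w$, coordinate by coordinate. Every group has an option, since a clause on three distinct variables can be satisfied with either value of any one of them. For $z\in[0,1]^E$, set

$$\operatorname{cov}(z)=\mathbb E_{u\sim\mu}\max_{\text{options of }u}\frac1D\sum_{d=1}^Dz_{e_d},\qquad\Phi(z)=\operatorname{cov}(z)-\frac\varepsilon k\sum_{e\in E}z_e.$$

The function $\Phi$ is convex and $(1+\varepsilon R)$-Lipschitz in the sup norm.

**Lemma E.1.** *There are $D$ and $L$, depending only on $\varepsilon$, such that the following hold for every $x$.*

(a) *If $\phi(x,\cdot)$ is satisfiable, then $\Phi(z)=1-\varepsilon$ for some $z\in\{0,1\}^E$ supported on available items.*

(b) *If every $y$ violates at least an $\varepsilon_0$ fraction of the clauses, then $\Phi(z)\le\varepsilon$ for every $z\in[0,1]^E$ supported on available items.*

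*Proof.* (a) Over each tuple, select the item induced by a satisfying assignment. This selects $k$ items and covers an option of every group.

(b) By convexity, we may assume that $z$ is the indicator of a set $S$ of available items. If $|S|>k/\varepsilon$, then $\Phi(z)\le0$, so assume $|S|\le k/\varepsilon$.

Consider the game in which one prover receives a random clause and the other a random variable of it. They win if the first returns a satisfying assignment of the clause that agrees with $x$ and with the bit returned by the second. A strategy of the second prover defines an assignment $y$. On each clause violated by $(x,y)$, the provers lose with probability at least $1/3$. The value is thus at most $1-\varepsilon_0/3$. By Theorem A.2, the $L$-fold repetition has value at most $\vartheta^L$, for an absolute constant $\vartheta<1$.

Call a tuple *heavy* if $S$ contains more than $K$ items over it. Each $\mathbf C^d$ is uniform, so it is heavy with probability at most $1/(\varepsilon K)$. Let $p$ be the probability that $\mathbf C^1$ and $\mathbf C^2$ are both not heavy and carry items of $S$ that agree on $\mathbf w$.

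In the repeated game, let the first prover answer with a random item of $S$ over the tuple received. Let the second sample a tuple conditionally on $\mathbf w$, and answer according to a random item of $S$ over that tuple. They answer arbitrarily when there is no such item. They win with probability at least $p/K^2$, so $p\le K^2\vartheta^L$.

If an option has two coordinates in $S$, then some tuple of its group is heavy, or some pair of tuples agrees in the above sense. Therefore

$$\operatorname{cov}(z)\le\frac1D+\frac D{\varepsilon K}+D^2K^2\vartheta^L.$$

Choose $D$, then $K$, then $L$, to make each term at most $\varepsilon/3$. ∎

### E.3 The second threshold

*Proof of Theorem 2(b).* Take $\varepsilon,D,L$ as in Lemma E.1, and let $\lambda\le1/100$ satisfy

$$15\lambda(1+\varepsilon R)\le\varepsilon.\tag{E.1}$$

We obtain a margin greater than $(4-17\varepsilon)\lambda^2$, which gives the theorem after rescaling $\varepsilon$. Define

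$$\kappa=\frac{\lambda\varepsilon R}{1+\lambda\varepsilon R},\qquad\lambda'=(1-\kappa)\lambda,\qquad f=2\lambda(1-\lambda')+4\lambda\lambda'(1-2\varepsilon)-\lambda^3.$$

Note that $f\in[0,3\lambda]$.

*Step 1: The game.* As in [14], the states that store $x$ can remain fixed only while a checking state does. We call this state the *judge* $J$. The other states are as follows, with $\sigma$ ranging over both signs.

- Each variable $x_j$ has a *bit state*, with labels *true* and *false* of payoffs $(b,-b)$ and $(-b,b)$. Both have successor $0$ and the single test $(1,0,J)$.
- Each item $e$ has a state $e^\sigma$. It has one label for each value of a variable $x_j$ that contradicts an assignment in $e$. The label has payoff $(-\sigma b,-\sigma b)$, successor $0$, and the single test $(i,0,x_j)$, where $i$ is the player who receives $-b$ from that value of $x_j$.
- Each group $u$ has a state $u^\sigma$, with one extreme label for each option $(e_1,\dots,e_D)$. The label has payoff $(\sigma,-\sigma)$, and its successor is the average of $e_1^\sigma,\dots,e_D^\sigma$.

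Let $\mu^\sigma$ be the copy of $\mu$ on the states $u^\sigma$, and let $\nu^\sigma$ be uniform on the states $e^\sigma$. The judge has one label, with payoff $(-b,-b)$, successor $p$ and the single test $(1,f,q)$, where

$$p=(1-\kappa)\mu^-+\kappa\nu^+,\qquad q=(1-\kappa)\mu^++\kappa\nu^-.$$

The game has polynomial size, and its number of actions is bounded in terms of $D$ and $L$.

*Step 2: The gap at the judge.* Given a policy, put $z_e^\sigma=(1+\sigma V_{1,e^\sigma})/2$. This lies in $[0,1]$, because $|V_{1,e^\sigma}|\le1-g+2\lambda$. At $u^\sigma$, the value of an option to player 1, multiplied by $\sigma$, is

$$1-\lambda+\frac{2\lambda}D\sum_dz^\sigma_{e_d}.$$

Every other profile at $u^\sigma$ stops the game with a reward of absolute value at most $1-g<1-\lambda$. Using $\kappa=\lambda'\varepsilon R$, we obtain

$$\sigma\langle(1-\kappa)\mu^\sigma-\kappa\nu^\sigma,V_1\rangle\le(1-\kappa)\big(1-\lambda+2\lambda\operatorname{cov}(z^\sigma)\big)-\kappa\Big(\frac2{Rk}\sum_ez_e^\sigma-1\Big)=1-\lambda'+2\lambda'\Phi(z^\sigma).$$

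The left-hand sides for the two signs sum to $\langle q-p,V_1\rangle$. By (D.1), the gap of the judge's test satisfies

$$G_J\ge2\lambda\lambda'\big[2-4\varepsilon-\Phi(z^+)-\Phi(z^-)\big]-\lambda^3,\tag{E.2}$$

with equality when every group state plays a maximizing option.

*Step 3: Positive instances.* Let $x$ be as in the positive case of Theorem A.1. Pin the judge, and pin the bits according to $x$. Pin both states of every unavailable item at a label witnessing its unavailability, and leave all other states free. The tests at pinned bit and item states have gap at least $\lambda b'>4\lambda^2$.

For every policy in the span, unavailable items have $z_e^\sigma=(1-b)/2=15\lambda$. Setting these coordinates to zero changes $\Phi$ by at most $\varepsilon$, by (E.1). Lemma E.1(b) therefore gives $\Phi(z^\sigma)\le2\varepsilon$. Since (E.1) also gives $\kappa,\lambda\le\varepsilon/15$, inequality (E.2) yields

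$$G_J\ge4\lambda^2(1-\kappa)(1-4\varepsilon)-\lambda^3>(4-17\varepsilon)\lambda^2.$$

Lemma D.1(b) covers the remaining deviations.

*Step 4: Negative instances.* Suppose that $\mathcal B$ is tight. Group states are free, as they have no regular label. By Lemma D.1(a) and (c), a bit can be pinned only if the judge is pinned. Likewise, an item state can be pinned only if some bit is pinned at a contradicting value. Since $\mathcal B$ is proper, the judge is pinned.

Extend the pinned bits to an assignment $x$. The states of all items available under $x$ are free. Let $z^*$ be given by Lemma E.1(a). At each free state $e^\sigma$, play a pair of coins giving $\sigma V_{1,e^\sigma}=b$ if $z_e^*=1$, and $-b$ otherwise. At each pinned state $e^\sigma$, we already have $z_e^*=0$ and $\sigma V_{1,e^\sigma}=-b$.

All these profiles stop the game, so $\|z^\sigma-z^*\|_\infty=15\lambda$ regardless of play elsewhere. Hence $\Phi(z^\sigma)\ge1-2\varepsilon$ for both signs. Play a maximizing option at each group state, and any allowed profile at each bit. For this deterministic policy, equality in (E.2) gives $G_J\le-\lambda^3$, contradicting Lemma D.1(a). The game is therefore leaky. ∎

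A leaky game has no proper Q-club set, so Theorem 2 and Appendix C together prove Theorem 1.

## F Remaining proofs from Section 4

*Proof of Proposition 2.* Membership was shown in Appendix C. For hardness, take a graph with $m$ edges and an integer $1\le K\le m$. Deciding whether every cut has fewer than $K$ edges is coNP-hard [10]. Both players have actions $H$ and $T$, and we specify the rewards of player 1.

- Each vertex is a state hosting matching pennies with stakes $\pm1$, after which play stops.
- Each edge $e=\{j,k\}$ has two states $e^+$ and $e^-$ with zero reward. With probability $1/2$, play continues, to $j$ if the coins match and to $k$ otherwise.
- At a root state, the action of player 2 is irrelevant. Action $H$ pays $K/(2m)$ and, with probability $1/2$, moves to a uniform state $e^-$. Action $T$ pays $0$ and, with probability $1/2$, moves to a uniform state $e^+$.

A Q-club set cannot restrict matching pennies, so its span contains a policy that is uniform at every vertex. Under that policy, all actions tie at edge states, and player 1 prefers $H$ at the root. The only candidate for a proper Q-club set thus excludes $T$ for player 1 at the root, and nothing else. Its margin is

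$$\frac K{2m}-\frac1{4m}\max_{V_j\in[-1,1]}\sum_{\{j,k\}}|V_j-V_k|=\frac{K-\operatorname{maxcut}}{2m}.$$

This is positive exactly when every cut has fewer than $K$ edges. ∎

*Proof of Corollaries 1 and 2.* The full set is a minimal Q-club set exactly when no proper Q-club set exists. Theorem 2(b) thus gives both lower bounds in Corollary 1, after adding players with a single action if $N>2$.

Conversely, by Proposition 2, the existence of a Q-club set strictly inside a given set is a $\Sigma_2^p$ question, even with a prescribed prefix of its indicator vector. Hence minimality is in $\Pi_2^p$, and a $\Sigma_2^p$ oracle finds a smaller Q-club set whenever one exists. Starting from the full set, at most $|\mathcal S|\sum_i|\mathcal A_i|$ such steps reach a minimal one.

For Corollary 2, the positive instances of Theorem 2(b) have a proper Q-club set, which has the property. By Proposition 1, the negative instances have no proper stable set, and hence no proper set with the property. ∎

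*Proof of Theorem 3.* Start from a label game $\mathcal G$ of Appendix E with parameter $\lambda_0\le 1/100$. We first build a $\lambda$-discounted game whose Q-values at the states of $\mathcal G$ are $\Lambda$ times those of $\mathcal G$. Keep the old transitions, and send the missing continuation mass to new states. Each new state has a constant reward and returns to itself with probability $\lambda$.

- For the first claim, take $\lambda_0=\lambda$ and one new state with reward zero. Then $\Lambda=1$.
- For the second, fix a rational $\lambda_0\le 1/100$ for which Theorem 2(b) holds with $\varepsilon=1$. Use four new states, with reward vectors in $\{\pm1/2\}^2$, and set the rewards at old states to zero. The missing mass after each $(s,a)$ is at least $1/4$. It can therefore be split among the new states so that the weighted sum of their reward vectors is the old reward $r(s,a)$ divided by 8. Then $\Lambda=1/(8(1-\lambda))$.

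Now add to each new state $\eta$ times the rewards of a state without labels, for a small rational $\eta>0$. This changes every gap and every advantage by at most $2\eta/(1-\lambda)$.

In a positive instance, leave the new states free. The strict inequalities in Theorem 2 allow us to fix $\eta$, independently of the instance, so that the margins required by Theorem 1 are preserved. For the second claim, the margin is at least $3\lambda_0^2\Lambda-2\eta/(1-\lambda)$. This exceeds $c/(1-\lambda)$ for $c=\lambda_0^2/4$ and small $\eta$.

In a negative instance, consider any proper set. At a new state, the continuation does not depend on the actions. If the set restricts such a state, it therefore has positive leak, by Lemma D.1(a) applied to a single state without labels. Otherwise it restricts an old state, and its leak is at least $\Lambda\lambda_0^3-2\eta/(1-\lambda)$, which is positive for small $\eta$. In either case the set is not Q-club and, by Proposition 1, not stable. ∎
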